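\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Part}[1]{\par\noindent\underline{\textbf{Part #1}}}

\title{\LARGE\bf Fault Hiding Is Optimal for String Stable Local Linear $H_\infty$ Fault Recovery in Large Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery from actuator faults in a leader-follower team of linear agents. Each follower measures only its state consensus error, knows only its own fault, and applies a linear time-invariant law. We characterize the $H_\infty$ bounds that such laws can guarantee for teams of every size, subject to a string stability margin that is independent of the size. A bound can be approached if and only if it can be approached in a single-agent problem in which all faults are hidden exactly behind one common virtual output. In particular, \textbf{a)} a fault hiding design yields high-gain laws that serve all directed networks up to any given size, \textbf{b)} its worst-agent performance cannot be improved on long directed lines, even by laws tailored to the size of the team and the position of each agent, and \textbf{c)} the same optimality holds for the summed team index when the agents share their laws. The necessity proof extracts the virtual output from a long line by Ramsey's theorem and the idempotents of a compact semigroup of transfer matrices. A design exists whenever each fault leaves a spare input direction. For independent actuators and one-dimensional unstable eigenspaces, existence is decided by a sign test. If the test fails at two positive eigenvalues, two individually recoverable faults force exponential amplification along a line.
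\end{abstract}

\section{Introduction}
A vehicle that loses an actuator must change its control law. In a team, the new law must also work together with those of the other vehicles, which may have suffered different faults. The fault detection and isolation (FDI) module of a vehicle normally reports only on that vehicle. A basic question of cooperative fault recovery is therefore how much performance a large team can retain when every agent reconfigures on its own.

Gallehdari, Meskin and Khorasani \cite{GMK} single out this locality as the main difficulty, and address it with two devices. First, each agent runs a virtual auxiliary system, transmits the auxiliary state, and compares that state with a measurement of its own absolute state. Second, a faulty agent is made to reproduce the healthy output exactly, in the spirit of fault hiding \cite{LS,Steffen}. The remaining freedom is used to reduce an $H_\infty$ bound. This gives sufficient conditions. It leaves open what can be achieved without the auxiliary layer, and whether exact matching is needed or is only a convenient way to decouple the design.

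Separate network and local layers remain in use in recent resilient designs \cite{NKM}. For heterogeneous agents, scale-free $H_\infty$ almost synchronization has been obtained from absolute measurements and additional communication \cite{NLSS}. The closest constructive result is \cite{GSS}, where high gain synchronizes agents that have a given minimum-phase output, without an exchange of controller states. On the side of necessity, the internal model principle \cite{WSA} constrains the modes of synchronizing agents, but does not determine their performance. Amplification in vehicle strings is bounded from below in \cite{SPH,MB}, while \cite{Pates} shows that position-dependent controllers can escape limitations of identical ones. Strings of given multivariable systems in arbitrary order are analyzed through the joint spectral radius in \cite{Rodonyi}.

The present work differs from these in three respects: (i) no minimum-phase output is assumed, and its existence is a conclusion, (ii) we optimize over controllers of all orders, which for the worst-agent index may depend on the graph and on the position in it, and (iii) the upper and lower performance bounds coincide. All results concern linear time-invariant laws with exact local fault information and noise-free relative state measurements. The \underline{main contributions} are as follows.
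\begin{enumerate}
\item[1)] Under a uniform string stability requirement, the $H_\infty$ levels attainable for all team sizes are exactly those of a single-agent fault hiding problem (Theorem~\ref{main}). Exact matching therefore costs nothing in a large team. The output to be matched is a design variable, and it must be the same for all faults.
\item[2)] One spare input direction guarantees solvability. A sign conflict between two faults rules it out, and this is the only obstruction for independent actuators and one-dimensional unstable eigenspaces (Theorem~\ref{exist}).
\item[3)] For a detectable output, the matching conditions of \cite{GMK} give arbitrarily accurate output tracking without the auxiliary layer. In general, one transmitted scalar per agent restores solvability, and a transmitted vector of the state dimension restores the single-agent optimum (Corollaries~\ref{output} and~\ref{comm}).
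\end{enumerate}

Section~\ref{background} gives the background and states the problem. Section~\ref{strategy} proves the main theorem and analyzes the existence of solutions. Section~\ref{examples} works out three scenarios, and Section~\ref{conclusions} concludes.

\section{Background and Problem Definition}\label{background}
\subsection{Graph Theory}
A \emph{network} is a directed graph on a leader $0$ and followers $1,\dots,N$ in which every follower is reachable from the leader. Let $\mathcal N_i$ be the set of agents observed by follower $i$. Define the $N\times N$ matrix $W$ by $W_{ij}=1/|\mathcal N_i|$ for followers $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. By reachability, the spectral radius of $W$ is less than one. The \emph{line} is the network with $\mathcal N_i=\{i-1\}$.

\subsection{The Leader-Follower Team and the Actuator Faults}
The agents are governed by
\begin{equation}
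\dot x_0=Ax_0+w_0,\qquad \dot x_i=Ax_i+B_{f_i}u_i+w_i,\quad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$. The signals $w_i$ are disturbances, and $w_0$ also contains the unknown input of the leader. Put $\delta_i=x_i-x_0$ and $d_i=w_i-w_0$. Follower $i$ measures only the consensus error
\[
e_i=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}(x_i-x_j)=\delta_i-\sum_{j=1}^NW_{ij}\delta_j .
\]

The \emph{mode} $f_i$ belongs to a finite set $\mathbb F$. If $B$ is the healthy input matrix, the $m_f\geq1$ columns of $B_f$ are a basis for the span of those columns of $B$ that still respond to commands. Modes with the same span are identified. A known loss of effectiveness is removed by scaling the command. An outage or a stuck fault removes a column. A stuck fault also adds a constant input, which can be cancelled if it lies in $\Ima B_f$ and otherwise leaves a bounded offset in a stable loop. As in \cite{GMK}, gains are evaluated for fixed post-fault modes and zero initial conditions.

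\begin{assumption}\label{ass}
Every pair $(A,B_f)$, $f\in\mathbb F$, is stabilizable, and each follower knows its own mode.
\end{assumption}
This assumption is in force throughout.

\subsection{Notations and Preliminaries}
Let $\Omega=\{s:\operatorname{Re}s\geq0\}\cup\{\infty\}$. We write $\Hi$ for the bounded holomorphic matrix functions on the open right half-plane that are real on the real axis, and $\RH$ for the rational ones. Signals carry the $\mathcal L_2$ norm, and $M^+$ is the pseudoinverse of $M$. Put
\[
\sigma=\frac1{s+1},\qquad G=(sI-A)^{-1},\qquad \Lambda=\sigma(sI-A).
\]

\begin{fact}[\cite{Vid}]\label{ring}
The scalar ring $\RH$ is a principal ideal domain. A matrix over it with full row (column) rank throughout $\Omega$ has a right (left) inverse in $\RH$. By the Smith form, an idempotent factors over $\RH$ as $RH$ with $HR=I$. Likewise, any matrix factors as $UQ$, where $Q$ is right invertible over $\RH$ and $U$ has full column rank as a rational matrix.
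\end{fact}
\begin{fact}[Parity interlacing \cite{YBL,Vid}]\label{pip}
Let the scalars $a,\varphi\in\RH$ have no common zero in $\Omega$, and let $\varphi$ have the same sign at all zeros of $a$ in $[0,\infty]$. Then $\varphi+ay$ has no zero in $\Omega$ for some $y\in\RH$.
\end{fact}
\begin{fact}[Ellis--Numakura, see \cite{HS}]\label{ellis}
A nonempty compact Hausdorff semigroup with continuous multiplication contains an idempotent.
\end{fact}
\begin{fact}[Ramsey \cite{Ramsey}]\label{ramsey}
For a fixed number of colors, every edge coloring of a sufficiently large complete graph contains a monochromatic triangle.
\end{fact}

Choose a constant matrix $Z_f$ of full row rank with $\Ker Z_f=\Ima B_f$. Empty matrices are allowed throughout. By stabilizability, $Z_f\Lambda$ has full row rank on $\Omega$. Hence
\[
\mathcal V_f(s)=\Ker Z_f\Lambda(s)=\{x:\Lambda(s)x\in\Ima B_f\}
\]
has dimension $m_f$ for all $s\in\Omega$. It is the space of motions that mode $f$ can produce at frequency $s$, and it contains $\Ker\Lambda(s)$. Define
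\[
\mathcal S=\{I-X\Lambda:X\in\Hi\},\qquad \mathcal T_f=\{T\in\mathcal S:Z_f\Lambda T=0\}.
\]
The set $\mathcal S$ is closed under multiplication. For $T\in\mathcal S$ we write
\[
X[T]=(I-T)\Lambda^{-1},\qquad \Phi[T]=(I-T)G=\sigma X[T].
\]
Thus $T\in\mathcal T_f$ if and only if $Z_f\Lambda X[T]=Z_f$.

Let $M_f\in\RH$ be a right inverse of $Z_f\Lambda$. Then $P_f=I-M_fZ_f\Lambda$ belongs to $\mathcal T_f$ and is an idempotent with range $\mathcal V_f(s)$. We factor it over $\RH$ as $P_f=V_fV_f^\flat$ with $V_f^\flat V_f=I$.

\subsection{Problem Definition}
A \emph{local law} for a network is a collection of proper real rational matrices $F_{i,f}$, applied as $u_i=-F_{i,f_i}e_i$. These matrices may depend on the entire network. The essential restriction is that the controller of agent $i$ does not depend on the modes of the other agents. The law is \emph{shared} if $F_{i,f}=F_f$ for all $i$. It is \emph{stabilizing} if the error system, with minimal controller realizations, is internally stable for all $(f_1,\dots,f_N)\in\mathbb F^N$.

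Fix finitely many \emph{tests} $(C_\ell,E_\ell)$, each a pair of constant matrices. In test $\ell$ we set $w_j=E_\ell\omega_j$ with $\omega_j\in\mathcal L_2$, $j=0,\dots,N$.

\begin{definition}\label{bounds}
(a) A stabilizing law meets the \emph{worst-agent bound}, respectively the \emph{team bound}, at level $\gamma=(\gamma_\ell)$ if, for all tests, modes and disturbances,
\begin{align}
\max_{1\le i\le N}\|C_\ell\delta_i\|^2&\leq\gamma_\ell^2\max_{1\le i\le N}\big(\|\omega_i\|^2+\|\omega_0\|^2\big),\label{worst}\\
\text{respectively}\qquad\sum_{i=1}^N\|C_\ell\delta_i\|^2&\leq\gamma_\ell^2\sum_{i=1}^N\big(\|\omega_i\|^2+\|\omega_0\|^2\big).\label{team}
\end{align}
(b) A stabilizing law on a line is \emph{$\kappa$-string stable} if the following holds for all modes and all $0\le i<j\le N$. When $w_0=\dots=w_i=d\in\mathcal L_2$ and the other disturbances vanish, $\|\delta_j\|^2+\|\dot\delta_j\|^2\leq\kappa^2\|d\|^2$.
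\end{definition}

For the test $(I,B_\omega)$, with $B_\omega$ the disturbance matrix, (\ref{team}) is the team index of \cite{GMK}. The test $(C,B)$ covers output tracking of a leader with an unknown input. String stability says that a maneuver of the head of the line causes limited errors and error rates behind it.

\begin{definition}\label{hiding}
A \emph{hiding design} consists of a $q\times n$ matrix $H\in\RH$, for some $q\geq0$, and $n\times q$ matrices $R_f\in\RH$ such that
\begin{equation}
HR_f=I,\qquad T_f:=R_fH\in\mathcal T_f\qquad(f\in\mathbb F).\label{hide}
\end{equation}
With $\Phi_f=\Phi[T_f]$, it has \emph{level} $\gamma$ if $\sqrt2\,\|C_\ell\Phi_fE_\ell\|_\infty\leq\gamma_\ell$ for all $f$ and $\ell$.
\end{definition}

A hiding design describes an ideal agent $x=T_fr+\Phi_fw$ that follows a reference $r$. Since $HT_f=H$ and $H\Phi_f=0$, its virtual output $Hx$ equals $Hr$ for every fault and disturbance. The agent also reacts to $r$ only through $Hr$. Consequently,
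\begin{equation}
T_fT_g=T_f,\qquad T_f\Phi_g=0\qquad(f,g\in\mathbb F).\label{absorb}
\end{equation}
Definition~\ref{hiding} involves no network. Our problem is to determine which levels local laws can guarantee for all $N$, with $\kappa$ independent of $N$.

\section{Optimal $H_\infty$ Local Control Reconfiguration}\label{strategy}
We begin with the usual closed-loop parametrization of stabilizing controllers (compare \cite{Vid}), in the form needed here.

\begin{lemma}\label{param}
Suppose that $u=-F(x-r)$, with $F$ proper and rational, stabilizes $\dot x=Ax+B_fu+w$. Then $x=Tr+\Phi[T]w$ for a strictly proper rational $T\in\mathcal T_f$. Every such $T$ is obtained, by taking
\begin{equation}
F=(s+1)B_f^+(I-\Lambda X)X^{-1},\qquad X=X[T].\label{controller}
\end{equation}
\end{lemma}
\begin{proof}
For a stabilizing $F$, the matrix $\Phi=(sI-A+B_fF)^{-1}$ is stable and strictly proper. Moreover $T=\Phi B_fF=I-\Phi(sI-A)$ and $Z_f(sI-A)\Phi=Z_f$. This proves the first statement.

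Conversely, $X(\infty)=I$, so $Y=B_f^+(I-\Lambda X)$ is stable and strictly proper, and $F$ is proper. Put $\Phi=\sigma X$. Since $Z_f(I-\Lambda X)=0$, we have $(sI-A)\Phi+B_fY=I$, and therefore $\Phi=(sI-A+B_fF)^{-1}$. The closed-loop maps $\Phi$, $\Phi(sI-A)$, $Y$ and $Y(sI-A)$ are all in $\RH$, which gives internal stability.
\end{proof}

We can now state the main result. Here $\gamma+\epsilon$ denotes the vector $(\gamma_\ell+\epsilon)$.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the following are equivalent for any vector $\gamma\geq0$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a hiding design of level $\gamma+\epsilon$.
\item[(b)] For every $\epsilon>0$ there is $\kappa$ such that, for every $N$, a single shared law is stabilizing and meets both bounds at level $\gamma+\epsilon$ on all networks with at most $N$ followers, and is $\kappa$-string stable on the lines among them.
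\item[(c)] For every $\epsilon>0$ there is $\kappa$ such that every line has a stabilizing, $\kappa$-string stable local law that meets the worst-agent bound at level $\gamma+\epsilon$.
\item[(d)] For every $\epsilon>0$ there is $\kappa$ such that, for every $N$, some shared law is stabilizing and $\kappa$-string stable, and meets the team bound at level $\gamma+\epsilon$, on all lines with at most $N$ followers.
\end{enumerate}
\end{theorem}

We call such a level \emph{attainable}. For a single test $(C,E)$, the least attainable level is therefore
\begin{equation}
\gamma^*=\sqrt2\;\inf_{H}\;\max_{f\in\mathbb F}\;\inf_{R_f}\;\big\|C(I-R_fH)(sI-A)^{-1}E\big\|_\infty,\label{value}
\end{equation}
subject to (\ref{hide}), where $\inf\emptyset=\infty$. Clearly (b) implies (c) and (d). The next subsection shows that each of (c) and (d) implies (a), and the one after it shows that (a) implies (b).

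\subsection{Necessity of Fault Hiding}
Give $\mathcal K=\{T\in\mathcal S:\|X[T]\|_\infty\leq\kappa\}$ the topology of locally uniform convergence on the open right half-plane. By Montel's theorem, the ball $\|X\|_\infty\le\kappa$ is compact and metrizable in this topology. The continuous bijection $X\mapsto I-X\Lambda$ is then a homeomorphism from the ball onto $\mathcal K$. Hence $\mathcal K$ and the sets
\[
\mathcal K_f(\gamma)=\{T\in\mathcal K\cap\mathcal T_f:\ \sqrt2\,\|C_\ell\Phi[T]E_\ell\|_\infty\leq\gamma_\ell\ \text{for all }\ell\}
\]
are compact, metrizable and convex. Multiplication of holomorphic matrices is jointly continuous for locally uniform convergence.

\begin{lemma}\label{core}
Suppose that there are nonempty compact sets $\Sigma_f\subset\mathcal K_f(\gamma)$ with
\begin{equation}
\Sigma_f\Sigma_g\subset\Sigma_f\qquad(f,g\in\mathbb F).\label{ideal}
\end{equation}
Then for every $\epsilon>0$ there is a hiding design of level $\gamma+\epsilon$.
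\end{lemma}
\begin{proof}
Part A finds solutions of (\ref{absorb}) in $\Hi$. Parts B and C make them rational while keeping the identities exact.

\Part{A}: The union $\Sigma=\bigcup_f\Sigma_f$ is a compact semigroup. By compactness and Zorn's lemma, it has a minimal nonempty closed left ideal $\mathcal I$. For each $f$, the set $\Sigma_f\cap\mathcal I$ contains $\Sigma_f\mathcal I$, so it is a nonempty compact semigroup. By Fact~\ref{ellis} it contains an idempotent $T_f$.

For each $g$, the set $\Sigma T_g$ is a closed left ideal contained in $\mathcal I$, and so it equals $\mathcal I$. Thus $T_f=UT_g$ for some $U\in\Sigma$, and $T_fT_g=UT_g^2=T_f$. In terms of $X_f=X[T_f]$ we have obtained
\begin{equation}
X_f\Lambda X_g=X_g,\qquad Z_f\Lambda X_f=Z_f\qquad(f,g\in\mathbb F).\label{eqs}
\end{equation}

\Part{B}: Regard all functions as functions of $z=(1-s)/(1+s)$ in the unit disc. Then $\sigma=(1+z)/2$ and $\Lambda=I-\sigma(I+A)$ are polynomials. For $r<1$ write $X^r(z)=X(rz)$, and similarly for other functions. The matrix $\Delta=\Lambda-\Lambda^r$ is $O(1-r)$, uniformly on the closed disc. For $r$ close to one, the functions
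\[
\hat X_f=(I+X_f^r\Delta)^{-1}X_f^r=X_f^r(I+\Delta X_f^r)^{-1}
\]
are therefore holomorphic in a neighborhood of the closed disc. Evaluating (\ref{eqs}) at $rz$ gives
\[
X_f^r\Lambda X_g^r=(I+X_f^r\Delta)X_g^r,\qquad Z_f\Lambda X_f^r=Z_f(I+\Delta X_f^r).
\]
It follows that the $\hat X_f$ satisfy (\ref{eqs}) exactly. Since $\|X_f\|_\infty\le\kappa$, we also have $\sigma\hat X_f=(\sigma X_f)^r+O(1-r)$ uniformly. Fix $r$ so that $\sqrt2\,\|C_\ell\sigma\hat X_fE_\ell\|_\infty\leq\gamma_\ell+\epsilon/2$ for all $f$ and $\ell$.

\Part{C}: Fix a mode $g$ and put $\Pi=\hat X_g\Lambda$, which is an idempotent. The solution of
\[
\frac{dU}{dz}=\Big(\frac{d\Pi}{dz}\Pi-\Pi\frac{d\Pi}{dz}\Big)U,\qquad U(0)=I,
\]
is invertible and satisfies $\Pi=U\Pi(0)U^{-1}$ \cite[Sec.~II.4.2]{Kato}. Hence $\Pi=\alpha\alpha^\flat$ with $\alpha^\flat\alpha=I$, where both factors are holomorphic near the closed disc and real on the real axis. Put $\beta_f=\alpha^\flat\hat X_f$ and $D_f=Z_f\Lambda\alpha$. By (\ref{eqs}), $\Pi\hat X_f=\hat X_f$ and $\hat X_f\Lambda\Pi=\Pi$. Therefore
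\[
\hat X_f=\alpha\beta_f,\qquad\beta_f\Lambda\alpha=I,\qquad D_f\beta_f=Z_f .
\]

Let $\tilde\alpha,\tilde\beta_f,\tilde D_f$ be Taylor polynomials of these functions, and define
\begin{align*}
\bar\beta_f&=\tilde\beta_f+\tilde\beta_fZ_f^+(\tilde D_f\tilde\beta_fZ_f^+)^{-1}(Z_f-\tilde D_f\tilde\beta_f),\\
\tilde X_f&=\tilde\alpha(\bar\beta_f\Lambda\tilde\alpha)^{-1}\bar\beta_f .
\end{align*}
As the degree increases, both inverted matrices tend to $I$ and $\tilde X_f$ tends to $\hat X_f$, uniformly on the closed disc. For large degree, $\tilde X_f$ thus lies in $\RH$ and meets the level $\gamma+\epsilon$. By construction, $\tilde X_f\Lambda\tilde\alpha=\tilde\alpha$, $\bar\beta_f\Lambda\tilde X_f=\bar\beta_f$ and $\tilde D_f\bar\beta_f=Z_f$. These identities imply (\ref{eqs}) for the $\tilde X_f$.

Finally, put $\tilde T_f=I-\tilde X_f\Lambda\in\mathcal T_f$. By Fact~\ref{ring}, $\tilde T_g=RH$ with $HR=I$. With $R_f=\tilde T_fR$ we get
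\[
R_fH=\tilde T_f\tilde T_g=\tilde T_f,\qquad HR_f=H\tilde T_g\tilde T_fR=H\tilde T_gR=I .
\]
This is the required hiding design.
\end{proof}

\begin{proof}[Proof that (c) and (d) each imply (a)]
Fix $\epsilon>0$ and the corresponding $\kappa$, and put $\gamma'=\gamma+\epsilon$. By Lemma~\ref{core}, it suffices to construct nonempty compact sets $\Sigma_f\subset\mathcal K_f(\gamma')$ that satisfy (\ref{ideal}).

On a line the closed loop is block triangular, so each $F_{i,f}$ stabilizes its own agent. Let $T_{i,f}\in\mathcal T_f$ be the map given by Lemma~\ref{param}. Then $\delta_j=T_{j,f_j}\delta_{j-1}+\Phi[T_{j,f_j}]d_j$. If $d_1=\dots=d_i=0$ and $d_{i+1}=\dots=d_N=d$, induction gives
\begin{equation}
\delta_j=\Phi[T_{j,f_j}\cdots T_{i+1,f_{i+1}}]\,d\qquad(j>i).\label{segment}
\end{equation}
Since $\|\delta_j\|^2+\|\dot\delta_j\|^2=\|(s+1)\delta_j\|^2$, the law is $\kappa$-string stable exactly when all the products in (\ref{segment}) belong to $\mathcal K$.

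\Part{A}: Assume (c), and consider the line with $N$ followers. For $0\leq i<j\leq N$, let $\Sigma_f^{ij}$ be the finite set of all products in (\ref{segment}) with $f_j=f$. In (\ref{worst}), take $\omega_0=\dots=\omega_i=-\omega/2$ and all later disturbances equal to $\omega/2$. The right side becomes $(\gamma'_\ell)^2\|\omega\|^2/2$, and so $\Sigma_f^{ij}\subset\mathcal K_f(\gamma')$. Because the law is local, the modes on adjacent segments can be chosen independently without changing their maps. Hence
\begin{equation}
\Sigma_f^{jl}\,\Sigma_g^{ij}\subset\Sigma_f^{il}\qquad(i<j<l).\label{concat}
\end{equation}

The nonempty compact subsets of $\mathcal K_f(\gamma')$ form a compact space in the Hausdorff metric. The tuples $\Sigma^{ij}=(\Sigma_f^{ij})_{f\in\mathbb F}$ therefore lie in one compact metric space, which does not depend on $N$. For an integer $p$, partition this space into finitely many cells of diameter less than $1/p$, and color the pair $\{i,j\}$ by the cell containing $\Sigma^{ij}$. By Fact~\ref{ramsey}, a sufficiently long line has indices $i<j<l$ for which $\Sigma^{ij}$, $\Sigma^{jl}$ and $\Sigma^{il}$ lie in one cell.

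Along a subsequence as $p\to\infty$, these three tuples converge to the same tuple $(\Sigma_f)_{f\in\mathbb F}$. Any $T\in\Sigma_f$ and $T'\in\Sigma_g$ are limits of elements of $\Sigma_f^{jl}$ and $\Sigma_g^{ij}$, respectively. By (\ref{concat}), $TT'$ is a limit of elements of $\Sigma_f^{il}$, so it lies in $\Sigma_f$. This proves (\ref{ideal}).

\Part{B}: Assume (d), and let $T_f^{(N)}$ be the maps of the shared law for size $N$. Along a subsequence, $T_f^{(N)}\to T_f^{(\infty)}$ for all $f$. Every finite product of the limits lies in $\mathcal K$. The closed convex hull $\mathcal C$ of these products is thus a compact semigroup contained in $\mathcal K$.

Fix a product $U$ of $p$ of the limits, and let $U^{(N)}$ be the corresponding product for size $N$. Consider a line with $p+j\leq N$ followers, whose first $p$ modes are those of $U$ and whose last $j$ modes equal $f$. Take $\omega_0=-\omega/2$ and all other disturbances equal to $\omega/2$. Then (\ref{team}) and (\ref{segment}) give
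\[
\frac1j\sum_{l=1}^j\big\|C_\ell\Phi\big[(T_f^{(N)})^lU^{(N)}\big]E_\ell\omega\big\|^2\leq(\gamma_\ell')^2\,\frac{p+j}{2j}\,\|\omega\|^2 .
\]
Put $\Theta_{f,j}=j^{-1}\sum_{l=1}^j(T_f^{(\infty)})^l\in\mathcal C$. Convexity of the squared norm, followed by $N\to\infty$, shows that
\[
\Theta_{f,j}U\in\mathcal K_f\big(\gamma'\sqrt{1+p/j}\big).
\]
Let $\Theta_f\in\mathcal C$ be a limit point of $\Theta_{f,j}$ as $j\to\infty$. Then $\Theta_fU\in\mathcal K_f(\gamma')$ for all products $U$, and hence for all $U\in\mathcal C$ by convexity and closedness. The sets $\Sigma_f=\Theta_f\mathcal C$ satisfy (\ref{ideal}).
\end{proof}

\subsection{Design of the Reconfigured Control Laws}
The ideal maps of a hiding design are implemented through a scalar low-pass filter. This step uses the high-gain idea familiar from \cite{GSS}.

\begin{proof}[Proof that (a) implies (b)]
Take a hiding design of level $\gamma+\epsilon/2$ and fix $N$. Write $\sigma^{n-1}\det(sI-A)=s+b(s)$ with $b\in\RH$. For $k>\|b\|_\infty$, put
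\begin{equation}
t=\frac{k}{s+k+b(s)},\qquad\text{so that}\qquad(1-t)G=\frac{\sigma^{n-1}\operatorname{adj}(sI-A)}{s+k+b(s)}.\label{filter}
\end{equation}
The denominator has modulus at least $k-\|b\|_\infty$ in the closed right half-plane. Both functions in (\ref{filter}) are therefore stable and strictly proper, and
\[
\|t\|_\infty\leq1+O(1/k),\qquad\|(1-t)G\|_\infty=O(1/k).
\]
In particular $tI\in\mathcal S$, and so $tT_f\in\mathcal T_f$. Let $F_f$ be the controller (\ref{controller}) that realizes $tT_f$. There are finitely many networks with at most $N$ followers, and finitely many mode assignments. It suffices to treat each of them for all large $k$.

\Part{A} (stability): Put $\mathbf T=\operatorname{diag}\{T_{f_i}\}$, $\boldsymbol\Phi=\operatorname{diag}\{\Phi_{f_i}\}$ and $\mathbf W=W\otimes I_n$. The stacked errors satisfy
\begin{equation}
(I-t\mathbf T\mathbf W)\delta=\big[\boldsymbol\Phi+\mathbf T\big(I\otimes(1-t)G\big)\big]d .\label{loop}
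\end{equation}
We have $\mathbf T=\operatorname{diag}\{R_{f_i}\}(I\otimes H)$ and $HR_f=I$. Exchanging the order of the factors in the determinant gives
\[
\det(I-t\mathbf T\mathbf W)=\det(I-tW)^q .
\]
Since the spectral radius of $W$ is less than one, $(I-tW)^{-1}$ is bounded on $\Omega$, uniformly for large $k$. The team is an interconnection of internally stable, strictly proper systems whose return difference has no zero in $\Omega$. It is therefore internally stable.

\Part{B} (performance): By (\ref{absorb}), $\mathbf T\mathbf W\boldsymbol\Phi=0$ and $\mathbf T\mathbf W\mathbf T=\mathbf T\mathbf W$. Substitution in (\ref{loop}) shows that
\[
\delta=\boldsymbol\Phi d+\mathbf T\big((I-tW)^{-1}\otimes(1-t)G\big)d .
\]
The second transfer matrix has norm $O(1/k)$. In test $\ell$, the $i$-th component of the first term is $\Phi_{f_i}E_\ell(\omega_i-\omega_0)$, and $\|\omega_i-\omega_0\|^2\leq2(\|\omega_i\|^2+\|\omega_0\|^2)$. Both (\ref{worst}) and (\ref{team}) thus hold at level $\gamma+\epsilon$ for large $k$.

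\Part{C} (string stability): A segment of $j\leq N$ agents that ends in mode $f$ has the product $t^jT_f$, and
\[
X[t^jT_f]=X[T_f]+T_f(1-t^j)\Lambda^{-1}.
\]
Take $k$ so large that $\|t\|_\infty^N\leq2$, and let $s\in\Omega$. For $|s|\geq2\|A\|+1$ we have $\|\Lambda^{-1}\|\leq2$ and $|1-t^j|\leq3$. For $|s|\leq2\|A\|+1$, the function
\[
(1-t^j)\Lambda^{-1}=(1+t+\dots+t^{j-1})(s+1)(1-t)G
\]
tends to zero uniformly as $k\to\infty$. Hence we may take $\kappa=\max_f(\|X[T_f]\|_\infty+6\|T_f\|_\infty)$, which is independent of $N$. This completes the proof of Theorem~\ref{main}.
\end{proof}

\begin{remark}
The design has three steps: choose $H$, choose each $R_f$, and choose $k$. For fixed $H$ the constraints (\ref{hide}) are affine in $R_f$, so the second step is a separate convex problem for each fault. Only $k$ depends on the size of the team, and it may grow with that size. We do not claim that the optimization over $H$ in (\ref{value}) is convex.
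\end{remark}

\subsection{The Existence of Solutions and Analysis}
The next lemma identifies the possible virtual outputs. They are the detectable outputs for which every mode is right invertible, minimum phase and of relative degree one.

\begin{lemma}\label{rank}
A $q\times n$ matrix $H\in\RH$ belongs to a hiding design if and only if
\begin{equation}
H(s)\mathcal V_f(s)=\mathbb C^q,\qquad\Ker H(s)\cap\Ker\Lambda(s)=\{0\}\qquad(s\in\Omega,\ f\in\mathbb F).\label{test}
\end{equation}
\end{lemma}
\begin{proof}
In a hiding design, $R_f=T_fR_f$ has its columns in $\mathcal V_f(s)$, while $HR_f=I$ and $X[T_f]\Lambda+R_fH=I$. This gives (\ref{test}).

Conversely, Fact~\ref{ring} provides $Y_f,Y',Y''\in\RH$ with $HP_fY_f=I$ and $Y'H+Y''\Lambda=I$. Put
\[
R_f=P_fY'+P_fY_f(I-HP_fY').
\]
Then $HR_f=I$, $Z_f\Lambda R_f=0$ and $I-R_fH=(I-P_fY_fH)(I-P_fY'H)$. Both $P_f$ and $Y'H$ lie in $\mathcal S$. The last factor is therefore of the form $X\Lambda$ with $X\in\RH$, and so $R_fH\in\mathcal T_f$.
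\end{proof}

Let $\nu=\max_{\operatorname{Re}\lambda\geq0}\dim\Ker(\lambda I-A)$. Stabilizability gives $m_f\geq\nu$. We call a mode \emph{tight} if $m_f=\nu$, that is, if it has no spare input direction. For a real eigenvalue $\lambda\geq0$ of geometric multiplicity $\nu$, let the rows of $L_\lambda$ be a real basis of the left eigenspace. Two tight modes $f,g$ \emph{conflict} at two such eigenvalues $\lambda<\mu$ if
\begin{equation}
\det(L_\lambda B_f)\det(L_\lambda B_g)\det(L_\mu B_f)\det(L_\mu B_g)<0 .\label{conflict}
\end{equation}
All four factors are nonzero by stabilizability, and the sign of the product does not depend on the bases. The condition is a network counterpart of parity interlacing, which is also the main tool in the single-plant fault tolerance result of \cite{SB}.

\begin{theorem}\label{exist}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] If no mode is tight, there is a hiding design with constant $H$.
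\item[(ii)] If two modes conflict, there is no hiding design. If they conflict at $0<\lambda<\mu$, let them alternate along a line. Then, for all proper rational stabilizing controllers $u_i=-F_ie_i$, even those chosen with knowledge of all the faults, the gain from $w_0$ to $\delta_N$ is at least
\[
c\left(\frac{\sqrt\mu+\sqrt\lambda}{\sqrt\mu-\sqrt\lambda}\right)^{N/\nu}-1,
\]
where $c>0$ depends only on $A$ and the two modes.
\item[(iii)] Suppose that $\nu=1$ and that the vectors $B_f$ of the tight modes are linearly independent, as is the case when $B$ has full column rank. Then a hiding design exists if and only if no two modes conflict.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\nu=0$, then $A$ is Hurwitz and $q=0$ gives a design. Assume $\nu\geq1$.

\Part{A}: Let $H_0\in\RH$ be any $\nu\times n$ matrix. We claim that there are arbitrarily small real constant matrices $H_1$ such that $H_0+H_1$ satisfies the second condition of (\ref{test}), and the first for all modes that are not tight.

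Let $m_f>\nu$. At a point $s$ of the Riemann sphere where $H_0$ and $P_f$ are finite, the complex matrices $H_1$ with $\operatorname{rank}\,(H_0(s)+H_1)P_f(s)<\nu$ form an algebraic set of codimension $m_f-\nu+1\geq2$. The condition is algebraic in $(H_1,s)$, and $s$ is a single parameter. The union of these sets therefore lies in a proper algebraic subset of $\mathbb C^{\nu\times n}$. The second condition of (\ref{test}) concerns finitely many eigenspaces of dimension at most $\nu$, so it too fails only on a proper algebraic subset. The real points of a proper algebraic subset are nowhere dense, which proves the claim. Taking $H_0=0$ proves (i).

\Part{B}: Let $f$ and $g$ conflict at $\lambda<\mu$. For a $\nu\times n$ matrix $K\in\RH$, put
\[
\Delta_f(K)=\det\begin{bmatrix}\Lambda&B_f\\K&0\end{bmatrix}.
\]
Since $K=KV_fV_f^\flat+KM_fZ_f\Lambda$, a row operation gives $\Delta_f(K)=\det(KV_f)\,\Delta_f(V_f^\flat)$. The last factor has no zero in $\Omega$, because $V_f^\flat(s)$ is injective on $\mathcal V_f(s)$.

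Let the columns of $S_\lambda$ be a real basis of $\Ker(\lambda I-A)$. Reducing $\Lambda(\lambda)$ to $\operatorname{diag}\{I,0\}$ by row and column operations gives
\[
\Delta_f(K)(\lambda)=c_\lambda\det(K(\lambda)S_\lambda)\det(L_\lambda B_f),
\]
with a real $c_\lambda\neq0$ independent of $f$ and $K$. The same formulas hold for $g$ and at $\mu$. By (\ref{conflict}) we conclude:
\begin{quote}
$(*)$ If $K(\lambda)$ and $K(\mu)$ are injective on the respective eigenspaces, then $\det(KV_f)\det(KV_g)$ has opposite signs at $\lambda$ and $\mu$.
\end{quote}
For a hiding design, (\ref{test}) forces $\nu\leq q\leq m_f=\nu$. It also shows that $(*)$ applies to $K=H$, and that neither determinant vanishes on $[\lambda,\mu]$. This is a contradiction, so no design exists.

Now let $\lambda>0$, and let $T_1,\dots,T_N$ be the agent maps along the alternating line. Write $T_i=V_{f_i}K_i$ with $K_i=V_{f_i}^\flat T_i$. At $s=\lambda$ and $s=\mu$, both $\mathcal V_f(s)$ and $\mathcal V_g(s)$ equal the eigenspace, and $T_i(s)$ is the identity on it. Thus $K_iV_{f_i}=I$ at both points. By $(*)$, $\det(K_iV_{f_{i-1}})$ has a zero $\zeta_i\in(\lambda,\mu)$ for each $i\geq2$. Put $U=T_N\cdots T_1$ and
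\[
\psi=\det\big(\sigma V_{f_N}^\flat UV_{f_1}\big)=\sigma^\nu\det(K_1V_{f_1})\prod_{i=2}^N\det(K_iV_{f_{i-1}}).
\]
At $\lambda$ and $\mu$ this function equals $\sigma^\nu\det(V_{f_N}^\flat V_{f_1})$. Hence $|\psi(\lambda)\psi(\mu)|\geq c_1>0$, independently of $N$ and of the controllers. Dividing $\psi$ by the Blaschke factors $(s-\zeta_i)/(s+\zeta_i)$ preserves its norm, so
\[
c_1\leq\|\psi\|_\infty^2\prod_{i=2}^N\frac{(\zeta_i-\lambda)(\mu-\zeta_i)}{(\zeta_i+\lambda)(\mu+\zeta_i)}
\leq\|\psi\|_\infty^2\left(\frac{\sqrt\mu-\sqrt\lambda}{\sqrt\mu+\sqrt\lambda}\right)^{2(N-1)} .
\]
Here we used that each factor is largest at $\zeta_i=\sqrt{\lambda\mu}$. Finally, $\sigma U=\sigma I-\Phi[U]\Lambda$ gives $\|\psi\|_\infty\leq c_2(1+\|\Phi[U]\|_\infty)^\nu$. By (\ref{segment}), $-\Phi[U]$ is the map from $w_0$ to $\delta_N$. This proves (ii).

\Part{C}: For (iii), it remains to construct a design when there is no conflict and some mode $g$ is tight. Let $\chi_+$ be the monic factor of $\det(sI-A)$ containing exactly its roots in $\Omega$, and put $a=\sigma^{\deg\chi_+}\chi_+$. Then $a\Lambda^{-1}\in\RH$. For tight $f$, the vector $v_f=a\Lambda^{-1}B_f$ lies in $\mathcal V_f(s)$.

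At a root $\lambda$ of $\chi_+$, the matrix $a\Lambda^{-1}$ is a nonzero multiple of the rank-one matrix $\operatorname{adj}(\lambda I-A)$. Choose a real row $\eta$ that annihilates none of the corresponding right eigenvectors. Then $\eta v_f(\lambda)=c'_\lambda L_\lambda B_f\neq0$, where $L_\lambda$ is a left eigenvector and $c'_\lambda$ is independent of $f$.

The function $\varphi_f=(\eta v_g)(\eta v_f)$ thus has no common zero with $a$ in $\Omega$. Since there is no conflict, it has the same sign at all real roots of $\chi_+$. Also $a(\infty)=1$. By Fact~\ref{pip}, some $\varphi_f+ay_f$ has no zero in $\Omega$. By independence, there is a row $Y\in\RH$ with $YB_f=y_f$ for all tight $f$. The row
\[
H_0=(\eta v_g)\eta+Y\Lambda
\]
satisfies $H_0v_f=\varphi_f+ay_f$. It therefore meets the first condition of (\ref{test}) for the tight modes. As $\Omega$ is compact, this persists under small perturbations. Part A and Lemma~\ref{rank} complete the proof.
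\end{proof}

We now return to the two devices of \cite{GMK}. The hypothesis of the first corollary is the stable output matching that is required there for each fault separately.

\begin{corollary}[Output recovery without the auxiliary layer]\label{output}
Let $\mathbb F$ contain the healthy mode $h$, and let $(C,A)$ be detectable. Suppose that for each $f$ there are constant matrices $K_{1f},K_{2f}$ such that $A+B_fK_{1f}$ is Hurwitz and $C\Xi_f=0$, where
\[
\Xi_f=(sI-A-B_fK_{1f})^{-1}(B_fK_{2f}-B).
\]
Then there is a hiding design with $C\Phi_fB=0$ for all $f$. In particular, level zero is attainable for the test $(C,B)$.
\end{corollary}
\begin{proof}
Factor $CV_h=UQ$ as in Fact~\ref{ring}, and put $H=QV_h^\flat$. Then $C=UH$ on $\mathcal V_h(s)$. Since $\Ker\Lambda(s)\subset\mathcal V_h(s)$, detectability gives the second condition of (\ref{test}).

Write $\Lambda V_h=BD$ with $D\in\RH$, and put $V=V_h+(s+1)\Xi_fD\in\RH$. From $(sI-A)\Xi_f=B_f(K_{1f}\Xi_f+K_{2f})-B$, the columns of $V$ lie in $\mathcal V_f(s)\subset\mathcal V_h(s)$. Hence $UHV=CV=CV_h=UQ$, and so $HV=Q$. As $Q$ is right invertible, the first condition of (\ref{test}) holds, and Lemma~\ref{rank} gives a design. Away from the eigenvalues of $A$, the columns of $\Phi_fB=GB-T_fGB$ lie in $\mathcal V_h(s)$. Therefore $C\Phi_fB=UH\Phi_fB=0$.
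\end{proof}

Communication fits into the same model. Let each follower generate $\xi_i\in\mathbb R^p$ by $\dot\xi_i=-\xi_i+u_i^c$ and transmit it to the agents that observe it, with $\xi_0=0$. This replaces $(A,B_f)$ by $(\operatorname{diag}\{A,-I_p\},\operatorname{diag}\{B_f,I_p\})$, and the tests are padded with zeros.

\begin{corollary}[Recovery with communication]\label{comm}
For $p=1$ a hiding design always exists. For $p=n$, a level $\gamma$ is attainable whenever a network with a single follower can meet it in each mode.
\end{corollary}
\begin{proof}
The extension preserves $\nu$ and increases each $m_f$ by $p$, so Theorem~\ref{exist}(i) applies for $p=1$. For $p=n$, let $T^\circ_f\in\mathcal T_f$ be the maps of the single follower. They satisfy $\sqrt2\,\|C_\ell\Phi[T_f^\circ]E_\ell\|_\infty\le\gamma_\ell$. Take
\[
H=\begin{bmatrix}I&-I\end{bmatrix},\qquad R_f=\begin{bmatrix}T^\circ_f\\T^\circ_f-I\end{bmatrix},
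\qquad\text{so that}\qquad X[R_fH]=\begin{bmatrix}X[T^\circ_f]&T^\circ_f\\X[T^\circ_f]&T^\circ_f\end{bmatrix}.
\]
This is a hiding design for the extended agents. The tests involve only the upper left block, so its level is $\gamma$.
\end{proof}

\section{Illustrative Scenarios}\label{examples}
The following scenarios are evaluated analytically.

\underline{\textbf{Scenario 1}: Two recoverable faults that are incompatible}. Let
\[
A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]
Either actuator alone controls the agent. If only one specified actuator can fail, Theorem~\ref{exist}(iii) gives a design, and a fixed $H_\infty$ bound can be met for teams of every size. If either actuator can fail, the two faulty modes conflict at $\lambda=1$ and $\mu=2$. When they alternate along a line, the gain is at least $c(3+2\sqrt2)^N-1$. One transmitted scalar per agent removes this growth, by Corollary~\ref{comm}.

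\underline{\textbf{Scenario 2}: An exact value of the optimal bound}. Let $A=-I_2$ and $B=I_2$, allow either actuator to fail, and use the test $C=I_2$, $E=[1\ \ 1]^\top$. A single follower approaches the level $\sqrt2$ by high gain on a working actuator.

In a hiding design, $q\leq1$. The choice $q=0$ means no feedback and has level $2$. For $q=1$, write $H(0)=[h_1\ \ h_2]$. Condition (\ref{hide}) forces $h_1h_2\neq0$ and determines $R_f(0)$ in the two faulty modes. The corresponding values of $\Phi_f(0)E$ are $[-h_2/h_1\ \ 1]^\top$ and $[1\ \ {-h_1/h_2}]^\top$. One of them has norm at least $\sqrt2$, so $\gamma^*=2$. In the sense of Theorem~\ref{main}, string stable local laws for arbitrarily large teams thus do no better than applying no feedback at all. With two transmitted scalars, the level $\sqrt2$ is attainable again.

\underline{\textbf{Scenario 3}: The underwater vehicles of \cite{GMK}}. The speed-heading model used there has two eigenvalues in $\Omega$, namely $0$ and approximately $1.86$. Both are simple, so $\nu=1$. The four thrusters act in the two independent directions
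\[
b_\pm=10^{-3}\,[0.44\ \ {\pm0.06}\ \ {\pm0.49}\ \ 0]^\top,
\]
and each direction alone gives a stabilizable pair. The two relevant left eigenvectors have a zero first entry, so $L_\lambda b_-=-L_\lambda b_+$ at both eigenvalues. There is no conflict. By Theorems~\ref{main} and~\ref{exist}(iii), this linear model admits a size-independent $H_\infty$ bound under all outages that leave each vehicle one thruster, using only the consensus errors and local fault information.

\section{Conclusions}\label{conclusions}
For linear time-invariant laws based on relative states and local fault information, and under uniform string stability, optimal $H_\infty$ recovery of arbitrarily large teams reduces exactly to hiding all faults behind one virtual output. The directed line already imposes this limit, and a shared high-gain law approaches it on every network up to a given size. Faults that are harmless separately can be incompatible in a team, and a spare input direction or one transmitted scalar restores solvability.

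The converse does not cover nonlinear or time-varying laws, such as the signum term of \cite{GMK}. For the summed team index it is proved only for shared laws. Outside the cases of Theorem~\ref{exist}, existence is characterized by Lemma~\ref{rank}, but no finite test is given.

\end{document}
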